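\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Capacity of Covert Timing Communication on Poisson Packet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Alice relays a Poisson stream of $\lambda$ packets per second for $T$ seconds. She can delay packets but cannot create them, and she wishes to signal to Bob, who sees the stream after an initially empty exponential-server queue of rate $\mu>\lambda$. They share a secret codebook of unrestricted size. A warden, Willie, watches Alice's output, and the sum of his two error probabilities must be at least $1-\epsilon$. Bob may err with a fixed probability $\zeta\in(0,1)$, and $\epsilon+\zeta$ is bounded above by a constant less than one. The known construction attains a fraction of order $\epsilon^2$ of the timing capacity $C=\lambda\log(\mu/\lambda)$. We show that the covert capacity is $C$ itself. More precisely, the optimal number of nats falls short of $CT$ by $\Theta\big(\epsilon^{-2}\log^2(1+\epsilon\sqrt{\lambda T})\big)\pm\mathcal{O}(\sqrt{\lambda T})$, uniformly in $\epsilon$. Thus the full rate is attainable if and only if $\epsilon\sqrt{T}\to\infty$. When $\epsilon$ is fixed, or vanishes more slowly than $T^{-1/4}\log T$, we also find the exact term of order $\sqrt{T}$. For $\lambda\le\mu/e$, this term is the same as if Willie were absent.
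\end{abstract}

\section{Introduction}

Encryption conceals what a message says, but an observer may learn enough from the fact that a message was sent. Covert communication aims to conceal this fact as well. On Gaussian channels the price is severe, since only on the order of $\sqrt n$ bits can be hidden in $n$ channel uses \cite{bash}. Packet networks are more favorable, because the timings of ordinary traffic are already random and can carry information.

Anantharam and Verd\'u \cite{av} showed that an exponential-server queue of rate $\mu$, operated at output rate $\lambda<\mu$, has timing capacity $C=\lambda\log(\mu/\lambda)$ nats per second. Soltani, Goeckel, Towsley and Houmansadr \cite{source} asked how much of this is available to a covert transmitter, Alice, who can only delay the packets that an overt user, Jack, sends to Steve. In their construction Alice first slows the stream to collect a reserve of packets. She then plays a codeword that is independent of the arrivals. The reserve must absorb the fluctuations of the entire second phase, so collecting it takes almost all of the time. At covertness level $\epsilon$ and error probability $\zeta$, the proof of \cite[Theorem 2]{source} gives the rate
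\begin{equation}\label{eq:old}
\frac{C}{1+\big(\frac{2}{\epsilon}\operatorname{erf}^{-1}(1-\zeta/2)\big)^2}.
\end{equation}
This is less than $10^{-5}C$ at $\epsilon=\zeta=0.01$, and it vanishes with either parameter. That theorem has no converse.

The later work on renewal traffic \cite{renewal} and flow fingerprinting \cite{finger} retains the two phases, and we know of no published result that removes the loss in \eqref{eq:old}. Mukherjee and Ulukus \cite{mu} achieve rate $C$ covertly, but their transmitter generates her own packets and their warden observes through a second queue. Ezzeddine \cite{ezz} studies timing stegocodes in which a discrete-time queue embeds information while preserving the traffic statistics. Without a warden, Riedl, Coleman and Singer \cite{riedl} give an achievable normal approximation for a discrete-time queue. Feng, Gong and Zhang \cite{feng} determine the Gaussian approximation for a transmitter who owns a fixed budget of packets.

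In this paper, we study the largest number $M^*$ of messages in the timing scenario of \cite{source}, where the secret codebook has unrestricted size. Let
\begin{equation}\label{eq:gamma}
\Gamma(T,\epsilon)=\epsilon^{-2}\log^2\big(1+\epsilon\sqrt{\lambda T}\big).
\end{equation}
First, for fixed $\zeta$ and all $\epsilon\le\epsilon_0<1-\zeta$, we prove (Theorem~\ref{thm:1}) that $CT-\log M^*$ lies between two constant multiples of $\Gamma(T,\epsilon)$, up to $\mathcal{O}(\sqrt{\lambda T})$. Hence the denominator in \eqref{eq:old} can be replaced by one. This remains true for vanishing $\epsilon$ precisely when $\epsilon\sqrt T\to\infty$. The main tool is a relay that holds on the order of $b$ packets, never runs out, and has an exactly Poisson output, while costing Bob only $\mathcal{O}(b^{-2})$ nats per packet.

Second, when $\epsilon$ is fixed or vanishes more slowly than $T^{-1/4}\log T$, we determine $\log M^*$ to within $o(\sqrt T)$ (Theorem~\ref{thm:2}). The answer changes form at $\lambda=\mu/e$. Up to that load it does not depend on $\epsilon$, and above that load it does.

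Section~\ref{sec:model} gives the model, the metrics and the known facts that we use. Sections~\ref{sec:first} and~\ref{sec:second} contain the two theorems with their constructions and converses, and Section~\ref{sec:concl} concludes.

\section{System Model and Metrics}\label{sec:model}

\subsection{System Model}
We consider Scenario 2 of \cite{source}. Jack's packets reach Alice according to a Poisson counting process $A$ of rate $\lambda$ on $[0,T]$. Alice has a message $W$, uniform on $\{1,\dots,M\}$, a key $K$ shared with Bob, and private randomness. The key is an arbitrary random object, such as a codebook.

Alice starts with no packets and releases packets in their order of arrival. Her release process $X$ satisfies $X(t)\le A(t)$ for all $t$, and up to time $t$ it depends on $A$ only through the arrivals up to time $t$. The released packets enter an initially empty first-in-first-out queue with i.i.d.\ exponential service times of rate $\mu>\lambda$, from which Alice has no feedback. We write $Y$ for the departure process and $Q=X-Y$ for the queue length. Bob forms an estimate $\hat W=\hat W(K,Y)$ from the key and the departures in $[0,T]$. The message, key, private randomness, arrivals and service times are mutually independent.

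\subsection{Hypothesis Testing}
Willie knows the scheme but not the key, and he observes $X$ on $[0,T]$. Under $H_0$ we have $X=A$, and under $H_1$ Alice runs her scheme. Let $\PP_0$ and $\PP_1$ be the corresponding laws of $X$. The smallest possible sum of his false alarm and missed detection probabilities is $\PP_{FA}+\PP_{MD}=1-d_{TV}(\PP_0,\PP_1)$, where $d_{TV}$ is the total variation distance.

\subsection{Covertness}
A scheme is \emph{$\epsilon$-covert} if every test has $\PP_{FA}+\PP_{MD}\ge1-\epsilon$, that is, if $d_{TV}(\PP_0,\PP_1)\le\epsilon$. In that case any event determined by $X$ and the service times has probabilities under $H_0$ and $H_1$ that differ by at most $\epsilon$.

\subsection{Reliability}
A scheme is \emph{$\zeta$-reliable} if $\PP(\hat W\ne W)\le\zeta$. We denote by $M^*(T,\epsilon,\zeta)$ the largest $M$ for which an $\epsilon$-covert, $\zeta$-reliable scheme exists. Logarithms are natural unless a base is shown.

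\subsection{Notation and Known Facts}
Except in the theorem statements and their discussion, we choose the unit of time so that $\lambda=1$. Then $\mu>1$ and $C=\log\mu$. The letter $c$ denotes a positive constant that may change from line to line and never depends on $T$, $M$ or the covertness level. The symbols $\OP$ and $o_P$ denote orders in probability as $T\to\infty$. We write $x(I)$ for the number of points of a path $x$ in an interval $I$. The law of a Poisson process of rate $\nu$ is $\Pi_\nu$, and $\Pi=\Pi_1$.

\begin{fact}[\cite{sv,burke}]\label{f:queue}
Suppose that the queue holds $k$ packets at the start of an interval $I$ and receives the path $x$ on $I$. Its departure path $y$ on $I$ has density
\[
L^\nu_I(y|k,x)=(\mu/\nu)^{y(I)}e^{\nu|I|-\mu\beta}
\]
with respect to $\Pi_\nu$, where $\beta$ is the busy time in $I$ implied by $(k,x,y)$. The density is zero if $y$ has a departure from an empty queue. For $\nu<\mu$, put $\bar L^\nu_I(y|x)=\sum_{k\ge0}(1-\nu/\mu)(\nu/\mu)^kL^\nu_I(y|k,x)$. By Burke's theorem, $\int\bar L^\nu_I(y|x)\,\Pi_\nu(dx)=1$ for almost every $y$.
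\end{fact}

\begin{fact}[\cite{bremaud}]\label{f:girs}
A point process whose intensity $\kappa_t$ is a bounded predictable function of its own past has density $\exp\big(\int(1-\kappa_t)dt\big)\prod_i\kappa_{\tau_i}$ with respect to $\Pi$, where the $\tau_i$ are its points. In particular, on an interval of length $\ell$, the relative entropy satisfies $\mathcal D(\Pi_\nu\|\Pi)=\ell(\nu\log\nu-\nu+1)\le\ell(1-\nu)^2$.
\end{fact}

For $I=(s,t]\subseteq[0,T]$, let $i^\nu_I=\log L^\nu_I(Y|Q(s),X)$ and $i_I=i^1_I$. Write the service times as $E_1/\mu,E_2/\mu,\dots$, and put $S(n)=\sum_{k\le n}(E_k-1)$. The busy time up to $t$, multiplied by $\mu$, exceeds $Y(t)+S(Y(t))$ by an amount between $0$ and $E_{Y(t)+1}$. Since $Y(t)\le A(T)$, every scheme satisfies
\begin{equation}\label{eq:dens}
i^\nu_I=\nu|I|+\Big(\log\frac\mu\nu-1\Big)Y(I)-S(Y(t))+S(Y(s))+\OP(\log T).
\end{equation}
Moreover, $\max_{n\le A(T)}|S(n)|=\OP(\sqrt T)$ by Kolmogorov's inequality.

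Under $H_0$ the queue is dominated by a stationary $M/M/1$ queue, so $\EE Q(t)\le1/(\mu-1)$. Hence, uniformly in the deterministic interval $I$,
\begin{equation}\label{eq:null1}
i_I=|I|\log\mu+\OP(\sqrt T)\qquad\text{under }H_0.
\end{equation}
Put $a=\log\mu-1$, $Z_1=(X(T)-T)/\sqrt T$ and $Z_2=S(\lfloor T\rfloor)/\sqrt T$. Under $H_0$, the variables $Z_1$ and $Z_2$ are independent and asymptotically standard normal. If $s=o(\sqrt T)$, then \eqref{eq:dens} and Kolmogorov's inequality give
\begin{equation}\label{eq:null2}
i_{(s,T]}=T\log\mu+\sqrt T\,(aZ_1-Z_2)+o_P(\sqrt T)\qquad\text{under }H_0.
\end{equation}

\section{Covert Throughput and the Gap to Capacity}\label{sec:first}

If Alice is to work with a small reserve, her releases must react to Jack's arrivals. This raises two difficulties. The reactions must leave the output Poisson, and they must be rare, because Bob does not see the arrivals and has to guess each reaction. Lemma~\ref{lem:relay} gives a relay that meets both requirements, and Lemma~\ref{lem:code} turns it into a code. Lemmas~\ref{lem:backlog} and~\ref{lem:ball} prepare the converse.

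Fix $b\ge1$, and let $p=1/(1+b)$ and $q=1-p$. Define the negative binomial distribution $g$, which has mean $3b$, and the rates $r$ by
\[
g(n)=\binom{n+2}{2}p^3q^n,\qquad g(-1)=0,\qquad r(v)=\frac{g(v-1)}{g(v)}=\frac{v}{q(v+2)}\le2 .
\]
For integers $u,v\ge0$ and $n=u+v$, set
\begin{equation}\label{eq:d}
d(u,v)=g(u-1)g(v)+g(u+1)g(v-1)-g(u)g(v-1)-g(u)g(v)\ind\{u>0\}.
\end{equation}
We show in the Appendix that, for an absolute constant $c_0$,
\begin{equation}\label{eq:m}
|d(u,v)|\le m(n):=c_0\,p^4(1+pn)^4q^n .
\end{equation}
The \emph{relay of size $b$} divides its packets between two counters $(u,v)$ and makes four kinds of moves:
\begin{enumerate}
\item an \emph{arrival}, to $(u+1,v)$, at rate $1$;
\item a \emph{transfer}, to $(u-1,v+1)$, at rate $\ind\{u>0\}$;
\item a \emph{release}, to $(u,v-1)$, at rate $r(v)$;
\item a \emph{reshuffle}, to $(n-k,k)$, for each $k\in\{0,\dots,n\}$, at rate
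\[
R(u,v)=\frac{m(n)+d(u,v)}{(n+1)g(u)g(v)}\ge0 .
\]
\end{enumerate}
Since $r(0)=0$, the relay never releases a packet that it does not have. The releases depend only on $v$, and the arrivals affect $v$ only through reshuffles and blocked transfers.

\begin{lem}\label{lem:relay}
Started from the product law $g\otimes g$, the relay is stationary, and its releases form a Poisson process of rate $1$. With $\gamma(k)=p^3q^k$ and an absolute constant $c$,
\begin{align}
\sum_v g(v)(r(v)-1)^2&\le12p^2,\label{eq:fisher}\\
\sum_{u,v}g(u)g(v)\sum_{k=0}^{u+v}R(u,v)\log\Big(1+\frac{R(u,v)}{\gamma(k)}\Big)&\le cp^2.\label{eq:cost}
\end{align}
\end{lem}

\begin{proof}
Under $g\otimes g$, the probability flow of releases into $(u,v)$ is
\begin{equation}\label{eq:flow}
g(u)g(v+1)r(v+1)=g(u)g(v).
\end{equation}
It follows that $d(u,v)$ is the net flow into $(u,v)$ due to the first three moves. When \eqref{eq:d} is summed over the line $u+v=n$, the first term cancels the third and the second cancels the fourth. Reshuffles therefore bring flow $m(n)$ into each state of that line, and they take flow $m(n)+d(u,v)$ out of it. Thus the balance equations hold. The chain does not explode, since $u+v$ is bounded by its initial value plus the number of arrivals. Hence $g\otimes g$ is stationary.

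Next we use the time-reversal argument for quasi-reversible queues \cite{kelly}. Releases are the only moves that lower $u+v$. By \eqref{eq:flow}, the reversed stationary chain raises $u+v$ at rate $1$ in every state. These moves therefore form a Poisson process, and so do the releases. The estimates \eqref{eq:fisher} and \eqref{eq:cost} are proved in the Appendix.
\end{proof}

The code runs relays of increasing size. Each is stocked by a slight slowdown of the stream, an idea taken from \cite{source}. Reshuffles are selected from a shared Poisson process, in the spirit of the Poisson functional representation \cite{li}.

\begin{lem}\label{lem:code}
Let $0<\delta<1$ and $\delta^2T\ge2^{13}$. For every $M$, there are a $\delta$-covert scheme, a time $t_0<T$ with $t_0\le c\,\Gamma(T,\delta)$, and nonnegative scores $\Lambda_w(t)$, $t_0<t\le T$, that Bob can compute from the key and the departures up to $t$, such that:
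\begin{enumerate}
\item[(a)] $\EE[\Lambda_w(t)\mid W,Y]\le1$ for $w\ne W$;
\item[(b)] $\log\Lambda_W(t)\ge i_{(t_0,t]}-Q(t_0)\log\mu-\Xi$, where $\PP\big(\Xi>z\,\Gamma(T,\delta)\big)\le\delta+c/z$ for all $z>0$.
\end{enumerate}
Here $c$ depends only on $\mu$.
\end{lem}

\begin{proof}
\textbf{Construction}: Let $t_0=400\,\delta^{-2}\log_2(\delta^2T)$, which is less than $T$, and let $J=\lceil\log_2(T/t_0)\rceil\le\log_2(\delta^2T)$. Put $t_j=\min\{2^jt_0,T\}$. The \emph{epochs} are $I_0=(0,t_0]$ and $I_j=(t_{j-1},t_j]$ for $1\le j\le J$, with lengths $\ell_j$. Epoch $j\ge1$ uses the relay of size $b_j=2^{(j-1)/2}$, whose parameters carry the subscript $j$.

The key contains independent variables $\sigma_0,\dots,\sigma_{J-1}$, where $\sigma_j$ is gamma distributed with shape $6$ and scale $b_{j+1}$. Put $\sigma_J=0$ and $\nu_j=(1-\sigma_j/\ell_j)^+$. For $j<J$ we have $\EE\sigma_j^2=42\cdot2^j$ and $\ell_j\ge2^{j-1}t_0$. Hence
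\begin{equation}\label{eq:budget}
\sum_{j=0}^J\EE\big[\ell_j(1-\nu_j)^2\big]\le\sum_{j<J}\frac{\EE\sigma_j^2}{\ell_j}\le\frac{84J}{t_0}\le\frac{\delta^2}{4}.
\end{equation}
The key also contains the codebook. Given $\sigma=(\sigma_j)$, draw the following Poisson processes independently for every message and every epoch $j\ge1$:
\begin{itemize}
\item transfer points $t\in I_j$, at rate $\nu_j$;
\item release candidates $(t,h)\in I_j\times(0,2)$, with intensity $dt\,dh$;
\item reshuffle candidates $(t,k,h)\in I_j\times\{0,1,\dots\}\times(0,\infty)$, with intensity $\nu_j\gamma_j(k)\,dt\,dh$.
\end{itemize}

In epoch $j$, Alice independently diverts each arrival to a reserve with probability $1-\nu_j$. Let $N_j$ be the number diverted. If $\sigma_j\le\ell_j$, then $N_j$ is conditionally Poisson with mean $\sigma_j$. We analyze an \emph{ideal} scheme in which this always holds, because an independent Poisson number of fictitious packets, with mean $(\sigma_j-\ell_j)^+$, is added to $N_j$. The actual scheme agrees with the ideal one unless some $\sigma_j>\ell_j$, in which case Alice simply forwards all packets. By Markov's inequality and \eqref{eq:budget}, this exceptional event has probability at most $\delta^2/4$.

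In epoch $0$, Alice forwards the undiverted packets immediately. For $j\ge1$, the generating function of $N_{j-1}$ is $(p_j/(1-q_jz))^6$, so its law is $g_j*g_j$. Using private randomness, Alice splits $N_{j-1}$ into a pair $(u,v)$ with law $g_j\otimes g_j$. From this state she runs the relay on the undiverted arrivals, using the codeword of $W$:
\begin{itemize}
\item at a transfer point, she transfers if $u>0$ and otherwise \emph{skips} the point;
\item at a release candidate $(t,h)$, she releases a packet if $h<\kappa_t:=\nu_jr_j(v(t-))$;
\item at a reshuffle candidate $(t,k,h)$, she \emph{accepts} and moves to $(u+v-k,k)$ if $k\le u+v$ and $h\le R_j(u,v)/\gamma_j(k)$.
\end{itemize}
The initial state is independent of $\sigma_j$. Thus, given $\sigma_j$, this is the stationary relay of Lemma~\ref{lem:relay} with all rates multiplied by $\nu_j$. Whatever remains in the counters at the end of an epoch is not counted again. The counters are only bookkeeping, and each release sends the oldest packet that Alice holds. The scheme is causal and satisfies $X\le A$.

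\textbf{Analysis}: (\emph{Covertness}) Let $X_j$ be the ideal output on $I_j$. Given $\sigma_j$, it has law $\Pi_{\nu_j}$. It is determined by $\sigma_j$, the initial state, the undiverted arrivals and the codeword of epoch $j$. By Poisson splitting, given $\sigma_j$ these are independent of $N_j$ and of all the new randomness in later epochs, which together determine $X_{j+1},\dots,X_J$. Therefore $X_j$ still has law $\Pi_{\nu_j}$ given $(\sigma_j,X_{j+1},\dots,X_J)$.

Apply the chain rule for relative entropy from the last epoch to the first. By convexity, Fact~\ref{f:girs} and \eqref{eq:budget}, the ideal output has relative entropy at most $\sum_j\EE[\ell_j(1-\nu_j)^2]\le\delta^2/4$ with respect to $\Pi$. Pinsker's inequality then gives, for the actual scheme,
\[
d_{TV}(\PP_0,\PP_1)\le\delta/\sqrt8+\delta^2/4\le\delta .
\]

(\emph{Scores}) A \emph{control} $F$ for codeword $w$ specifies three things in each epoch $j\ge1$: an initial value $v_j$, a set of skipped transfer points, and a finite set of accepted reshuffle candidates. A control determines a path of $v$ without reference to $u$ or $A$. The value rises by one at each unskipped transfer point, is reset to $k$ at each accepted candidate, and falls by one according to the release rule. Let $x_{w,F}$ be the resulting release path on $(t_0,T]$, and let $D_{w,F}>0$ be the density in Fact~\ref{f:girs} evaluated along it. If $F$ skips $n_j$ points in epoch $j$, assign it the weight
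\[
\pi(F)=\prod_{j=1}^J\Big[e^{-2\nu_j\ell_jp_j^2}\,g_j(v_j)\,p_j^{2n_j}\Big]\prod_{(t,k,h)\text{ accepted}}(1+h)^{-2}.
\]
Bob's score is
\[
\Lambda_w(t)=\sum_F\pi(F)\,D_{w,F}^{-1}\,\bar L^1_{(t_0,t]}(Y|x_{w,F}).
\]

(\emph{Incorrect Messages}) For a Poisson process and a function $\varphi\ge0$, the sum of $\prod_{\xi\in G}\varphi(\xi)$ over all finite sets $G$ of its points equals $\prod_\xi(1+\varphi(\xi))$. Its mean is the exponential of the integral of $\varphi$ against the intensity. Since $\sum_k\gamma_j(k)=p_j^2$, this integral is $\nu_j\ell_jp_j^2$ both for the skips and for the reshuffles. Hence $\EE[\sum_F\pi(F)\mid\sigma]=1$.

For $w\ne W$, codeword $w$ is independent of $Y$ given $\sigma$. Condition also on its transfer points and reshuffle candidates, and fix $F$. The path $x_{w,F}$ then has the density in Fact~\ref{f:girs}. So the conditional mean of $D_{w,F}^{-1}\bar L^1_{(t_0,t]}(Y|x_{w,F})$ is at most $\int\bar L^1_{(t_0,t]}(Y|x)\Pi(dx)$, which equals $1$ almost surely by Fact~\ref{f:queue}. Summing over $F$ proves (a).

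(\emph{The Transmitted Message}) Retain in $\Lambda_W(t)$ only the control $F^*$ that Alice used and the initial queue length $Q(t_0)$. This gives the inequality in (b) with
\[
\Xi=-\log\pi(F^*)+(\log D_{W,F^*})^++\log\frac{\mu}{\mu-1}\ge0,
\]
and we set $\Xi=\infty$ on the exceptional event. It remains to bound the mean of $\Xi$ in the ideal scheme.

The entropy of $g_j$ is at most $1+\log(1+3b_j)\le cJ$. Skips occur at mean rate $\nu_jg_j(0)\le p_j^3$, and each contributes $2\log(1/p_j)\le1/p_j$. An accepted candidate contributes at most $2\log(1+R_j(u,v)/\gamma_j(k))$. By stationarity and \eqref{eq:cost},
\[
\EE[-\log\pi(F^*)]\le c\sum_{j=1}^J(\ell_jp_j^2+J)\le cJt_0,
\]
where we used $\ell_jp_j^2\le t_0$ and $J\le t_0$. Next, $\log\kappa\le\kappa-1$ implies
\[
\log D_{W,F^*}\le\int_{t_0}^T(\kappa_t-1)\big(dX(t)-\kappa_t\,dt\big)+\int_{t_0}^T(\kappa_t-1)^2dt .
\]
Let $V$ be the mean of the last integral. By \eqref{eq:fisher} and \eqref{eq:budget}, $V\le24Jt_0+1$. The first integral is a martingale with variance at most $2V$, since $\kappa_t\le2$. Thus $\EE(\log D_{W,F^*})^+\le V+\sqrt{2V}$. Altogether $\EE\,\Xi\le cJt_0\le c\,\Gamma(T,\delta)$ in the ideal scheme, and Markov's inequality proves (b).
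\end{proof}

The converse rests on the observation that covertness forces $Y$ to stay close to $A$. Bob then learns something about Jack's arrivals, and this uses up part of the capacity of the queue. The same principle underlies coding with a state known to the encoder \cite{gp}.

\begin{lem}\label{lem:backlog}
For each $\eta>0$ there is a constant $c_\eta$, depending only on $\eta$ and $\mu$, with the following property. For all large $T$, all $s\in[1,T)$ and every $\epsilon$-covert scheme, with probability at least $1-\epsilon-\eta$ we have both $i_{(0,T]}\le T\log\mu+c_\eta\sqrt T$ and
\[
\int_s^T\frac{A(t)-Y(t)}{t^{3/2}}\,dt\le c_\eta\Big(\epsilon\sqrt{1+\log(T/s)}+s^{-1/2}\Big).
\]
\end{lem}

\begin{proof}
Let $f(x)=\int_s^T(x(t)-t)t^{-3/2}dt$. Under $\Pi$ it has mean zero and variance
\[
\int_0^T\Big(\int_{\max\{s,u\}}^Tt^{-3/2}dt\Big)^2du\le4\big(1+\log(T/s)\big)=:\Delta^2 .
\]
Consider the event on which
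\[
|f(X)|\le z\Delta,\qquad\int_s^TQ(t)t^{-3/2}dt\le zs^{-1/2},\qquad i_{(0,T]}\le T\log\mu+z\sqrt T .
\]
By Chebyshev's inequality, the bound on $\EE Q(t)$ and \eqref{eq:null1}, it has probability at least $1-\eta/3$ under $H_0$ for a large constant $z$. Under $H_1$ it therefore has probability at least $1-\eta/3-\epsilon$. Likewise, $|f(A)|\le z\Delta$ with probability at least $1-\eta/3$.

Let $\tilde f$ be $f$ clipped to $[-z\Delta,z\Delta]$. Since $X\le A$, the difference $\tilde f(A)-\tilde f(X)$ is nonnegative. Its mean is at most $2z\Delta\epsilon$ by covertness, so it is at most $6z\Delta\epsilon/\eta$ with probability at least $1-\eta/3$. When all three events occur, the clipping is inactive, and
\[
\int_s^T\frac{A(t)-Y(t)}{t^{3/2}}\,dt=f(A)-f(X)+\int_s^T\frac{Q(t)}{t^{3/2}}\,dt\le\frac{6z\Delta\epsilon}{\eta}+zs^{-1/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:ball}
There are absolute constants $c_*,\ell_*>0$ with the following property. Let $0<h\le1/2$, $\ell_*/h\le s<T$ and $k=\lfloor\log(T/s)/\log(1+2h)\rfloor$. Then, for every deterministic path $y$,
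\begin{equation}\label{eq:ball}
\PP\Big(\int_s^T|A(t)-y(t)|\,t^{-3/2}dt\le c_*kh^{3/2}\Big)\le2^{-k}.
\end{equation}
\end{lem}

\begin{proof}
For $0\le j<k$, put $s_j=s(1+2h)^j$, $l_j=hs_j$ and
\[
U_j(x)=l_j^{-3/2}\int_0^{l_j}\big[x(s_j+l_j+t)-x(s_j+t)\big]dt .
\]
The $U_j(A)$ are independent, since they are Poisson integrals of tent functions over the disjoint intervals $(s_j,s_j+2l_j]$. The law of $U_j(A)-\sqrt{l_j}$ depends only on $l_j$, and it converges to a centered normal law of variance $2/3$ as $l_j\to\infty$. The distribution functions converge uniformly. Hence there are $\rho,\ell_*>0$ such that $\sup_z\PP(|U_j(A)-z|\le\rho)\le1/16$ whenever $l_j\ge\ell_*$.

On the $j$th interval we have $t\le2l_j/h$, and so
\[
\sum_{j<k}|U_j(A)-U_j(y)|\le(2/h)^{3/2}\int_s^T|A(t)-y(t)|\,t^{-3/2}dt .
\]
Take $c_*=\rho/6$. On the event in \eqref{eq:ball} the sum is at most $k\rho/2$, so at least $k/2$ of its terms are at most $\rho$. A union bound over the set of such terms gives the probability bound $2^k16^{-k/2}=2^{-k}$.
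\end{proof}

\begin{thm}\label{thm:1}
Fix $\mu>\lambda>0$, $\zeta\in(0,1)$ and $\epsilon_0\in(0,1-\zeta)$. Let $C=\lambda\log(\mu/\lambda)$, and let $\Gamma$ be given by \eqref{eq:gamma}. There are positive constants $c_1,c_2,c_3,T_0$ such that, for all $T\ge T_0$ and all $0<\epsilon\le\epsilon_0$,
\[
\log M^*(T,\epsilon,\zeta)\ge CT-c_2\Gamma(T,\epsilon)-c_3\sqrt{\lambda T}.
\]
Conversely,
\[
\log M^*(T,\epsilon,\zeta)\le CT-c_1\Gamma(T,\epsilon)+c_3\sqrt{\lambda T}.
\]
In particular, for $\epsilon_T\in(0,\epsilon_0]$, the rate $T^{-1}\log M^*(T,\epsilon_T,\zeta)$ converges to $C$ if and only if $\epsilon_T\sqrt T\to\infty$.
\end{thm}

\begin{proof}
We have $\Gamma(T,\epsilon)=T\big(\log(1+x)/x\big)^2$ with $x=\epsilon\sqrt T$. The factor multiplying $T$ decreases from $1$ to $0$ as $x$ grows. Thus the last assertion follows from the two bounds.

(\emph{Achievability}) Let $\delta=\min\{\epsilon,\zeta/4\}$, so that $\Gamma(T,\delta)\le(4/\zeta)^2\Gamma(T,\epsilon)$. If $\delta^2T<2^{13}$, then $\Gamma(T,\delta)\ge cT$, and $M=1$ meets the bound for large $c_2$.

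Otherwise, Alice uses Lemma~\ref{lem:code}, and Bob chooses a message with the largest score $\Lambda_w(T)$. By part (a) and Markov's inequality, for every $\tau>0$,
\begin{equation}\label{eq:err}
\PP(\hat W\ne W)\le\PP(\Lambda_W(T)\le\tau)+M/\tau .
\end{equation}
The estimate \eqref{eq:null1} and the bound $Q(t_0)=\OP(1)$ transfer from $H_0$ to $H_1$ at a cost of $\delta$ in probability. Let $\log\tau=T\log\mu-c\big(\Gamma(T,\delta)+\sqrt T\big)$ with $c$ large. By part (b), the first term in \eqref{eq:err} is at most $2\delta+\zeta/4\le3\zeta/4$. Hence $M=\max\{1,\lfloor\zeta\tau/4\rfloor\}$ messages can be sent $\zeta$-reliably.

(\emph{Converse}) Let $\eta=(1-\zeta-\epsilon_0)/2$ and $c'=(24c_\eta/c_*)^2$. We may assume that $\epsilon^2T\ge x_0$ for a large constant $x_0$. Indeed, $M^*$ is nondecreasing in $\epsilon$, and the bound at $\epsilon=\sqrt{x_0/T}$ gives a loss of order $T$, while $\Gamma\le T$ always.

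Put
\[
H=\log(\epsilon^2T),\qquad h=c'\epsilon^2/H,\qquad s=\ell_*/h .
\]
For large $x_0$ we have $h\le1/2$, $s\ge\epsilon^{-2}$ and $H/2\le\log(T/s)\le H$. The integer $k$ of Lemma~\ref{lem:ball} then satisfies
\[
k\ge\frac{H}{8h}\ge\frac{\Gamma(T,\epsilon)}{8c'},\qquad c_*kh^{3/2}\ge3c_\eta\epsilon\sqrt H .
\]
Say that $A$ is \emph{near} $y$ if the event in \eqref{eq:ball} occurs, and let $\log\tau=T\log\mu+c_\eta\sqrt T$. The integral bound in Lemma~\ref{lem:backlog} is at most $3c_\eta\epsilon\sqrt H$. So, with probability at least $1-\zeta-\epsilon-\eta\ge\eta$, three things hold together: Bob is correct, $A$ is near $Y$, and $i_{(0,T]}\le\log\tau$.

Given $(W,K,A,X)$, the departures have density $L=L^1_{(0,T]}(y|0,X)$. Therefore
\[
\eta\le\EE\int\ind\{\hat W(K,y)=W\}\,\ind\{A\text{ is near }y\}\,L\,\ind\{L\le\tau\}\,\Pi(dy)\le\frac{\tau\,2^{-k}}{M}.
\]
The last step uses Lemma~\ref{lem:ball} and the independence of $W$, $K$ and $A$. Taking logarithms completes the proof.
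\end{proof}

\section{Second-Order Covert Throughput}\label{sec:second}

If $\epsilon=o(T^{-1/4}\log T)$, then $\Gamma(T,\epsilon)/\sqrt T\to\infty$, and Theorem~\ref{thm:1} already gives the order of $CT-\log M^*$. In this section we treat the other side of this threshold, where the correction can be computed exactly. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{thm}\label{thm:2}
Fix $\mu>\lambda>0$ and $\zeta\in(0,1)$, and put $a=\log(\mu/\lambda)-1$. Suppose that $\epsilon_T\to\epsilon\in[0,1-\zeta)$ and $\epsilon_TT^{1/4}/\log T\to\infty$. Then
\[
\log M^*(T,\epsilon_T,\zeta)=CT+\theta\sqrt{\lambda T}+o(\sqrt T).
\]
If $\lambda\le\mu/e$ or $\epsilon=0$, then $\theta=\sqrt{1+a^2}\,\Phi^{-1}(\zeta)$. Otherwise, $\theta$ is the unique solution of
\[
\int_{-\infty}^{\Phi^{-1}(1-\epsilon)}\Phi(\theta-ax)\phi(x)\,dx=\zeta .
\]
For $\lambda\le\mu/e$, the upper bound holds even without a covertness constraint.
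\end{thm}

The second case arises because, above the load $\mu/e$, extra packets reduce the timing capacity. Alice spends her covertness allowance on the most congested realizations, in which she openly slows down near the end.

\begin{proof}
Let $z=\Phi^{-1}(1-\epsilon)$ if $a<0$ and $\epsilon>0$, and let $z=\infty$ otherwise. Define
\[
\Psi_z(\theta')=\int_{-\infty}^z\Phi(\theta'-ax)\phi(x)\,dx .
\]
This is the limit of $\PP(aZ_1-Z_2\le\theta',\,Z_1\le z)$ under $H_0$. It increases strictly and continuously in $\theta'$ from $0$ to $\Phi(z)>\zeta$. In both cases of the theorem, $\Psi_z(\theta)=\zeta$.

(\emph{Achievability}) Fix $\theta'<\theta$, and let $M=\lfloor\exp(T\log\mu+\theta'\sqrt T)\rfloor$. Apply Lemma~\ref{lem:code} with $\delta=\min\{\epsilon_T,T^{-1/5}\}$. Then $\delta\to0$ and $\Gamma(T,\delta)=o(\sqrt T)$. Thus \eqref{eq:null1}, \eqref{eq:null2} and the limit law of $(Z_1,Z_2)$ remain valid for this scheme, and
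\begin{equation}\label{eq:score}
\log\Lambda_W(T)\ge T\log\mu+\sqrt T\,(aZ_1-Z_2)-o_P(\sqrt T).
\end{equation}
If $z=\infty$, then \eqref{eq:err} with $\tau=MT$ bounds the limiting error probability by $\Psi_\infty(\theta')<\zeta$. It remains to treat finite $z$, in which case $\nu:=\mu/e<1$.

\textbf{Construction}: Choose $z'>z$ with $\Psi_{z'}(\theta')<\zeta$. Put $T_1=T-T^{3/4}$, $T_2=T_1+\sqrt T$ and $I'=(T_2,T]$. For each message $w$, add to the key an independent Poisson path $x'_w$ of rate $\nu$ on $I'$. Alice follows the scheme above unless the event
\[
\mathcal S=\{X(T_1)>T_1+z'\sqrt T\}
\]
occurs. On $\mathcal S$ she is silent during $(T_1,T_2]$ and then plays $x'_W$, omitting any release for which she has no packet. Bob maximizes
\[
\Lambda'_w=\Lambda_w(T)+\Lambda_w(T_1)\,\bar L^\nu_{I'}(Y|x'_w).
\]

\textbf{Analysis}: (\emph{Covertness}) The total variation distance is at most $\delta+\PP(\mathcal S)$. This tends to $1-\Phi(z')<\epsilon$, so the scheme is $\epsilon_T$-covert for large $T$.

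(\emph{Reliability}) For $w\ne W$, the two codewords of $w$ are independent of each other and of $Y$, given $\sigma$. The proof of Lemma~\ref{lem:code}(a) and Fact~\ref{f:queue} show that $\Lambda'_w$ has mean at most $2$. Thus Bob errs with probability at most $\PP(\Lambda'_W\le MT)+2/T$.

Outside $\mathcal S$, the system coincides with the unmodified one, in which $(X(T_1)-T_1)/\sqrt T=Z_1+o_P(1)$. By \eqref{eq:score},
\[
\PP(\Lambda'_W\le MT,\ \mathcal S^c)\le\Psi_{z'}(\theta')+o(1).
\]

On $\mathcal S$, Alice omits a release only if the walk $x'_W((T_2,t])-A((T_2,t])$ exceeds $A((T_1,T_2])$ at some time. The walk has negative drift, so its supremum is $\OP(1)$, and this event has vanishing probability. When no release is omitted, \eqref{eq:dens} gives $i^\nu_{I'}=\nu|I'|+\OP(\sqrt T)$ for the input $x'_W$, because $\log(\mu/\nu)=1$. Also $Q(T_2)\le Q(T_1)=\OP(1)$. Combining these with Lemma~\ref{lem:code}(b) at $t=T_1$ and \eqref{eq:null1}, we obtain
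\[
\log\Lambda'_W\ge T\log\mu+(\mu/e-\log\mu)\,T^{3/4}-\OP(\sqrt T).
\]
Since $\mu/e>\log\mu$ for $\mu\ne e$, we have $\PP(\Lambda'_W\le MT,\ \mathcal S)\to0$. Hence the scheme is $\zeta$-reliable for large $T$.

(\emph{Converse}) Fix $\theta'>\theta$, and consider $\epsilon_T$-covert schemes with $\log M\ge T\log\mu+\theta'\sqrt T$. Write $i=i_{(0,T]}$. For every $\tau>0$ and every set $\mathcal B$ of paths, the standard change of measure \cite{ppv}, carried out as in Theorem~\ref{thm:1}, gives
\begin{equation}\label{eq:meta}
\PP(\hat W=W,\ i\le\log\tau,\ Y\in\mathcal B)\le\tau\,\Pi(\mathcal B)/M .
\end{equation}
Let $\xi=T\log\mu+\theta'\sqrt T-\log T$. Then $\PP(\hat W=W,\ i\le\xi)\le1/T$. We show in three cases that the error probability is at least $\Psi_z(\theta')-o(1)$, which exceeds $\zeta$ for large $T$.

\emph{Case $a>0$.} Let $N=A(T)$, which is independent of the service times. The maximum over $n\le N$ of $a(n-N)+S(N)-S(n)$ is stochastically dominated by the supremum of a random walk with drift $-a$. It is therefore $\OP(1)$. Since $Y(T)\le N$, \eqref{eq:dens} gives
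\[
i\le T+aN-S(N)+\OP(\log T)=T\log\mu+a(N-T)-\sqrt T\,Z_2+o_P(\sqrt T).
\]
Hence $\PP(i\le\xi)\ge\Psi_\infty(\theta')-o(1)$.

\emph{Case $a=0$.} As in \cite{feng}, we treat atypical departure counts separately. Here $\log\mu=1$ and $i=T-S(Y(T))+\OP(\log T)$, so $i\le T+T^{2/3}$ with probability tending to one. Let $\mathcal B=\{y:|y(T)-T|>T^{0.9}\}$. The Chernoff bound gives $\Pi(\mathcal B)\le2\exp(-T^{0.8}/3)$. Thus \eqref{eq:meta} with $\log\tau=T+T^{2/3}$ yields $\PP(\hat W=W,\ Y\in\mathcal B)\to0$. Outside $\mathcal B$, Kolmogorov's inequality gives $i=T-\sqrt T\,Z_2+o_P(\sqrt T)$. Consequently,
\[
\PP(\hat W=W)\le\PP(i>\xi,\ Y\notin\mathcal B)+o(1)\le1-\Psi_\infty(\theta')+o(1).
\]
Neither this case nor the previous one used covertness, which proves the last assertion of the theorem.

\emph{Case $a<0$.} Let $f(x)=\PP(i\le\xi\mid X=x)$. This function is the same under both hypotheses. Under $H_0$, \eqref{eq:null2} and the independence of $Z_2$ and $X$ imply that $f(X)-\Phi(\theta'-aZ_1)\to0$ in probability. Put $\alpha=\Phi(\theta'-az)$, with $\alpha=1$ if $z=\infty$. Since $\min\{f,\alpha\}$ takes values in $[0,\alpha]$, covertness gives
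\[
\PP(i\le\xi)=\int f\,d\PP_1\ge\int\min\{f,\alpha\}\,d\PP_0-\alpha\epsilon_T .
\]
The function $\Phi(\theta'-ax)$ increases with $x$. Hence the right side converges to $\Psi_z(\theta')+\alpha(1-\Phi(z))-\alpha\epsilon=\Psi_z(\theta')$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that a transmitter who can only delay the packets of a Poisson stream, and who shares an unrestricted secret codebook with her receiver, can covertly attain the full timing capacity $\lambda\log(\mu/\lambda)$ of an exponential-server queue. For fixed $\zeta$ and $\epsilon\le\epsilon_0<1-\zeta$, her loss is of order $\epsilon^{-2}\log^2(1+\epsilon\sqrt{\lambda T})$ nats, up to a term of order $\sqrt T$. We computed the latter term exactly when $\epsilon$ is fixed or vanishes more slowly than $T^{-1/4}\log T$. We have not determined the best constants in Theorem~\ref{thm:1} or the amount of secret key that is necessary.

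\appendix
Throughout the Appendix, $0<p\le1/2$ and all constants are absolute.

\paragraph{Proof of \eqref{eq:m}}
Let $\nabla g(k)=g(k)-g(k-1)$. Rearranging \eqref{eq:d} gives
\[
d(u,v)=\big[\nabla g(u+1)-\nabla g(u)\big]g(v)-\nabla g(u+1)\nabla g(v)+p^3g(v)\ind\{u=0\}.
\]
For $k\ge0$, direct computation gives
\begin{align*}
\nabla g(k)&=\tfrac12p^3q^{k-1}(k+1)\big[2-p(k+2)\big],\\
\nabla g(k+1)-\nabla g(k)&=\tfrac12p^3q^{k-1}\big[2-4p(k+2)+p^2(k+2)(k+3)\big].
\end{align*}
Thus $g(k)$, $|\nabla g(k)|$ and $|\nabla g(k+1)-\nabla g(k)|$ are at most $c(1+pk)^2q^k$ times $p$, $p^2$ and $p^3$, respectively. Each of the three terms of $d(u,v)$ is therefore at most $cp^4(1+pn)^4q^n$ in absolute value.

\paragraph{Proof of \eqref{eq:fisher}}
We have $r(v)-1=(pv-2q)/(q(v+2))$, so $|r(v)-1|\le2p+2/(v+2)$. Also $\sum_vg(v)/(v+2)^2\le\frac12\sum_vp^3q^v=p^2/2$. Hence the sum in \eqref{eq:fisher} is at most $8p^2+4p^2$.

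\paragraph{Proof of \eqref{eq:cost}}
Put $x=p(u+1)$, $y=p(v+1)$ and $n=u+v$. Then $pn\le x+y\le pn+1$ and $p(n+1)\ge x$. We also have $e^{-2pn}\le q^n\le e^{-pn}$ and $g(u)g(v)\ge p^2x^2y^2q^n/4$. For $k\le n$ we have $\gamma(k)\ge p^3q^n$, and therefore
\[
\frac{R(u,v)}{\gamma(k)}\le\frac{8c_0(1+x+y)^4e^{2(x+y)}}{x^3y^2}.
\]
It follows that $\log\big(1+R(u,v)/\gamma(k)\big)\le c\,(1+x+y+x^{-1/2}+y^{-1/2})$. Moreover,
\[
(n+1)g(u)g(v)R(u,v)\le2m(n)\le cp^4(1+x+y)^4e^{-x-y}.
\]
So the pair $(u,v)$ contributes at most $cp^4(xy)^{-1/2}e^{-(x+y)/2}$ to \eqref{eq:cost}. Since $x^{-1/2}e^{-x/2}$ is decreasing, the total is at most
\[
cp^2\Big(\int_0^\infty x^{-1/2}e^{-x/2}dx\Big)^2,
\]
and the integral is finite.

\end{document}
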